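\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\Escr}{\mathcal{E}}
\newcommand{\CIid}{\operatorname{CI}^{\mathrm{ideal}}}
\newcommand{\CIobs}{\operatorname{CI}^{\mathrm{obs}}}
\newcommand{\obf}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ii}{\mathrm{i}}

\title{\Large A Short Proof of Coverage in Experiments with Monotone Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{choi2018} showed that when treatment effects are monotone, an exposure mapping yields a valid confidence bound even if it misdescribes the interference. The result has two parts: a central limit theorem with a consistent variance estimate, and an inequality that allows observed outcomes to replace counterfactual ones. We give short, self-contained proofs of both under the original hypotheses. The first part is derived from one elementary variance bound for quadratic forms, without concentration inequalities or a quoted central limit theorem. The second is derived by completing a square.
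\vskip.5cm
\noindent {\bf Keywords}: interference, exposure mapping, monotone treatment effect, local dependence, variance estimation
\end{abstract}

\section{Introduction}

When the units of a randomized experiment interact, treating one of them may change the outcomes of many others. A common remedy is to posit an exposure mapping, which specifies the features of the assignment that matter to each unit \citep{aronow2017}. The resulting confidence intervals are only as reliable as the mapping.

\citet{choi2018} uses the mapping only to select the units whose outcomes are averaged, and obtains validity from a monotonicity assumption. The main limit theorem of that paper, its Theorem 1, says that a certain variance estimate is consistent and that the studentized error is asymptotically normal. The proof has three lemmas and applies the bounded differences inequality four times. It splits a dense matrix into two pieces that are estimated separately, and it takes normality from the Berry--Esseen theorem of \citet{chen2004}. Theorem 2 of the same paper makes the bound computable, and is proved by contradiction, integrating a gradient from the last crossing of a level set. We know of no other proofs of these two theorems.

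This paper proves both more simply. Every quantity that has to concentrate in Theorem 1 is a quadratic form in locally dependent variables, whose matrix has bounded absolute row sums. This is true of the sample size, the sample moments, the dense correction term, and the variance proxy that governs the normal approximation. One count of covariances therefore handles them all. The only outside results needed are the Cauchy--Schwarz and Chebyshev inequalities, L\'evy's continuity theorem, and Slutsky's lemma. Theorem 2 takes three displayed lines of algebra.

The probabilistic ingredients have a long history. Counting nonzero covariances in a dependency graph is standard when the weights are supported on the graph \citep{ross2011, aronow2017}; the closest instance we know is the proof of Proposition 1 in \citep{aronow2016}. Row sum bounds, and their stability under matrix products, are routine in spatial econometrics \citep{kelejian1999}. General precision bounds for Horvitz--Thompson variance estimates appear in \citep{harshaw2021}. The differential equation we use for the characteristic function is the version of the method of \citet{stein1972} due to \citet{tikhomirov1980} and \citet{bolthausen1982}. None of these devices is claimed as new. Our contribution is the reduction of all of Theorem 1 to one lemma, together with the algebraic proof of Theorem 2.

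Section \ref{sec: formulation} sets up the problem. Section \ref{sec: method} states the theorems and notes two by-products of the argument. The appendices give complete proofs.

\section{Motivating Example and Problem Formulation} \label{sec: formulation}

\subsection{Motivating Example}

In the school deworming trial of \citet{miguel2004}, one would like to bound the mean infection count that would have been seen had every school been treated. If withholding treatment never prevents an infection, each observed count is at least its counterfactual value, and it is tempting to put the observed counts into a standard confidence bound. This needs justification, because lowering one count can raise the standard error by more than it lowers the mean. In Example 1 of \citep{choi2017}, the sample $(10,10,10,11,11)$ gives an upper bound of $10.9$, while the smaller sample $(0,10,10,11,11)$ gives $12.4$. Two things must therefore be shown: that the bound built from the counterfactuals has the right coverage, and that the bound built from the observations lies above it.

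\subsection{Problem Formulation}

The setting and notation follow \citep{choi2018}. There are $N$ units, with i.i.d.\ $\operatorname{Bernoulli}(\rho)$ treatments $X_1,\ldots,X_N$. For arbitrary fixed functions $f_i$, the observed outcomes and the outcomes under full treatment are
\[ Y_i = f_i(X_1,\ldots,X_N) \qquad\text{and}\qquad \theta_i = f_i(1,\ldots,1). \]
The target is $\bar\theta = N^{-1}\sum_i \theta_i$, and monotonicity takes the following form.

\begin{assumption}\label{as: monotone}
Every unit satisfies $0 \le \theta_i \le Y_i$.
\end{assumption}

\paragraph{Side information} Each unit $i$ has a fixed neighborhood $\eta_i \subset \{1,\ldots,N\}$ containing $i$. Its effective treatment $Z_i \in \{0,1\}$ is any fixed function of $(X_j)_{j \in \eta_i}$. No connection between these functions and the $f_i$ is assumed. We do require, for all $i$ and $j$,
\[ \Prob(Z_i = 1) = p \qquad\text{and}\qquad P_{ij} := \Prob(Z_iZ_j = 1) \ge p_{\min} > 0. \]

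\section{Methodology} \label{sec: method}

This section has four parts.
\begin{enumerate}
\item Section \ref{sec: notation} recalls the bound $\CIid$, which depends on the unobserved $\theta$.
\item Section \ref{sec: CLT} states the main theorem, which gives its coverage.
\item Section \ref{sec: upper bound} compares it with the computable bound $\CIobs$.
\item Section \ref{sec: discussion} gives two by-products, on which nothing else depends.
\end{enumerate}

\subsection{Idealized Confidence Bound} \label{sec: notation}

Define
\[ L = \sum_i Z_i, \qquad \hat\theta = \frac1L \sum_i \theta_i Z_i, \qquad T = \sum_i (\bar\theta - \theta_i) Z_i = L(\bar\theta - \hat\theta). \]
With $\obf$ the all-ones vector and $H = I - \obf\obf^\top/N$ the centering matrix, put
\[ \kappa = Np(1-p), \qquad R = P - p(1-p) I - p^2 \obf\obf^\top, \qquad \Escr = HRH. \]
Choi's estimate of $\Var(T)$ is
\begin{equation}\label{eq: hat sigma}
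\hat\sigma = \frac{\kappa}{L}\sum_i (\theta_i - \hat\theta)^2 Z_i + \sum_{i,j} \theta_i\theta_j \frac{\Escr_{ij}}{P_{ij}} Z_i Z_j .
\end{equation}
Writing $z$ for the $(1-\alpha)$ quantile of the standard normal law, the idealized bound is
\[ \CIid = \hat\theta + z\frac{\sqrt{\hat\sigma}}{L}. \]
We read $\sqrt{\hat\sigma}$ as $0$ when $\hat\sigma<0$, and give a ratio any value when its denominator vanishes. The proof below shows that $\Prob(L>0,\ \hat\sigma>0) \to 1$, so these conventions affect no limit.

\subsection{Asymptotic Coverage of $\CIid$} \label{sec: CLT}

Consider a sequence of such experiments with $N \to \infty$.

\begin{assumption}\label{as: CLT}
The numbers $p$ and $p_{\min}$ do not depend on $N$, and for some $B$, $D$ and $c>0$ that also do not depend on $N$:
\begin{enumerate}
\item $0 \le \theta_i \le B$ for every $i$;
\item for every $i$, at most $D$ indices $j \ne i$ have $\eta_i \cap \eta_j \neq \emptyset$;
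\item $\Var(T) \ge cN$.
\end{enumerate}
\end{assumption}

\begin{theorem}[\citealp{choi2018}, Theorem 1]\label{th: CLT}
Under Assumption \ref{as: CLT}:
\begin{enumerate}
\item $\hat\sigma/\Var(T) \to 1$ in probability. In fact, $\hat\sigma/\Var(T) = 1 + O_P(N^{-1/2})$.
\item $T/\sqrt{\Var(T)}$ and $T/\sqrt{\hat\sigma}$ tend in distribution to $\mathcal N(0,1)$.
\end{enumerate}
\end{theorem}

\begin{corollary}[\citealp{choi2018}, Corollary 1]\label{cor: CLT}
Under Assumption \ref{as: CLT}, $\Prob(\bar\theta \ge \CIid) \to \alpha$ for each $\alpha \in (0,1)$.
\end{corollary}

Both are proved in Appendix \ref{app: CLT}.

\subsection{Upper Bounding $\CIid$ by Observed Outcomes} \label{sec: upper bound}

From here on, statements about $\CIobs$ take $\alpha \le 1/2$, so that $z \ge 0$; this is implicit in \citep{choi2018}. Let $\tilde\sigma$ be \eqref{eq: hat sigma} with each $\Escr_{ij}$ replaced by $\Escr_{ij}^+ = \max(\Escr_{ij},0)$. For $\theta \ge 0$, comparing terms gives $\tilde\sigma \ge \max(\hat\sigma, 0)$. Let $\hat\theta_Y$ and $\tilde\sigma_Y$ be the values of $\hat\theta$ and $\tilde\sigma$ at $\theta = Y$, and set
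\[ \CIobs = \hat\theta_Y + z\frac{\sqrt{\tilde\sigma_Y}}{L}. \]

\begin{theorem}[\citealp{choi2018}, Theorem 2]\label{th: obs}
Suppose that Assumption \ref{as: monotone} holds, that $L>0$, and that
\begin{equation}\label{eq: condition}
z \kappa \hat\theta_Y \le L \sqrt{\tilde\sigma_Y}.
\end{equation}
Then the maximum of $\hat\theta + z\sqrt{\tilde\sigma}/L$ over all vectors $0 \le \theta \le Y$ is attained at $\theta = Y$. In particular, $\CIid \le \CIobs$.
\end{theorem}

The original statement assumes $2z\kappa\hat\theta_Y \le L\sqrt{\tilde\sigma_Y}$, which implies \eqref{eq: condition}. The factor $2$ can be seen to be unnecessary from Choi's gradient estimate as well. Our proof is in Appendix \ref{app: obs}.

\subsection{Discussion} \label{sec: discussion}

\paragraph{The side condition in large samples} The simulations in \citep{choi2018} show that ignoring the side condition can cost coverage when $N = 49$. Under Assumption \ref{as: CLT}, this cost disappears in the limit.

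\begin{corollary}\label{cor: obs}
Under Assumptions \ref{as: monotone} and \ref{as: CLT}, $\Prob(\CIid \le \CIobs) \to 1$. Hence $\Prob(\bar\theta \ge \CIobs) \le \alpha + o(1)$, even if \eqref{eq: condition} is never checked.
\end{corollary}

\paragraph{Unequal probabilities of effective treatment} Suppose instead that $\Prob(Z_i = 1) = \pi_i > 0$, with mean $\bar\pi$ and minimum $\pi_{\min}$. For this case, Section 3.4 of \citep{choi2018} sets $\phi_i = \bar\pi\theta_i/\pi_i$, uses the point estimate $\hat\phi = L^{-1}\sum_i \phi_i Z_i$, and asks for the analog of \eqref{eq: condition}. After taking positive parts, the variance estimate proposed there is
\[ \tilde\sigma = \frac{N\bar\pi}{L}\sum_i (1-\pi_i)(\phi_i - \hat\phi)^2 Z_i + g(\phi), \]
where $g$ is a quadratic form with nonnegative coefficients. Let $\hat\pi = L^{-1}\sum_i \pi_i Z_i$, and redefine $\kappa = N\bar\pi(1 + \hat\pi - 2\pi_{\min}) \ge 0$. Expanding the square gives
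\[ \tilde\sigma + \kappa\hat\phi^2 = \frac{N\bar\pi}{L}\sum_i \left[(1-\pi_i)\phi_i^2 + 2(\pi_i - \pi_{\min})\phi_i\hat\phi\right] Z_i + g(\phi), \]
which is nondecreasing in each $\theta_i$ on $\theta \ge 0$. The proof of Theorem \ref{th: obs} now applies unchanged, with $\hat\phi$ in place of $\hat\theta$. So a sufficient condition is $z\kappa\hat\phi_Y \le L\sqrt{\tilde\sigma_Y}$, and this reduces to \eqref{eq: condition} when all the $\pi_i$ equal $p$.

\appendix

\section*{Supplemental Materials}

\section{Proof of Theorem \ref{th: CLT} and Corollary \ref{cor: CLT}} \label{app: CLT}

Write $\|A\| = \max_i \sum_j |A_{ij}|$; this norm satisfies $\|AA'\| \le \|A\|\,\|A'\|$. Let $G_{ij} = 1\{\eta_i \cap \eta_j \ne \emptyset\}$, so that $G$ is symmetric, $G_{ii} = 1$, and $\|G\| \le D+1$. Functions of disjoint sets of treatments are independent, so
\begin{equation}\label{eq: indep}
(Z_j)_{j \in J} \text{ and } (Z_k)_{k \in K} \text{ are independent whenever $G$ vanishes on } J \times K .
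\end{equation}
Both parts of the theorem rest on the following bound, proved in Section \ref{app: lemma}.

\begin{lemma}\label{le: variance}
Let $A$ be a nonrandom symmetric $N\times N$ matrix, and let each $U_i$ be a real function of $Z_i$ with $|U_i| \le m$. Then
\[ \Var(U^\top A U) \le 4(D+1)\, m^4 \|A\|^2 N . \]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th: CLT}]
Implied constants depend only on $p$, $p_{\min}$, $B$, $D$ and $c$. Let $b = -H\theta$. Its entries $b_i = \bar\theta - \theta_i$ lie in $[-B,B]$ and sum to zero, so $T = \sum_i b_i (Z_i - p)$.

\begin{enumerate}
\item The covariance matrix of $Z$ is $p(1-p)I + R$. This gives Choi's variance identity
\begin{equation}\label{eq: var T}
\Var(T) = \frac{\kappa}{N}\sum_i (\theta_i - \bar\theta)^2 + \theta^\top \Escr \theta ,
\end{equation}
which we compare with \eqref{eq: hat sigma} term by term. By Lemma \ref{le: variance} and Chebyshev's inequality,
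\begin{equation}\label{eq: LLN}
Z^\top A Z = \E[Z^\top A Z] + O_P(\sqrt N) \qquad \text{for symmetric $A$ with } \|A\| = O(1).
\end{equation}

Taking $A = I$ gives $L = Np + O_P(\sqrt N)$. Taking $A = \operatorname{diag}(\theta_i^r)$ and dividing by $L$ then gives
\[ \frac1L \sum_i \theta_i^r Z_i = \frac1N \sum_i \theta_i^r + O_P(N^{-1/2}), \qquad r = 1,2. \]
A variance is a second moment minus a squared mean, so the first terms of \eqref{eq: hat sigma} and \eqref{eq: var T} differ by $O_P(\sqrt N)$.

The second term of \eqref{eq: hat sigma} is $Z^\top A Z$ with $A_{ij} = \theta_i\theta_j\Escr_{ij}/P_{ij}$, and its mean is $\theta^\top\Escr\theta$. Since $R_{ii} = 0$ and $|R_{ij}| = |\Cov(Z_i,Z_j)| \le G_{ij}$ for $i \ne j$, we have $\|R\| \le D$. Also $\|H\| \le 2$, so
\[ \|A\| \le \frac{B^2}{p_{\min}}\|HRH\| \le \frac{4B^2D}{p_{\min}}, \]
and \eqref{eq: LLN} applies again. Thus $\hat\sigma = \Var(T) + O_P(\sqrt N)$. Dividing by $\Var(T) \ge cN$ proves the first claim.

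\item Put
\[ w_j = \frac{b_j(Z_j - p)}{\sqrt{\Var(T)}}, \qquad W = \sum_j w_j, \qquad S_j = \sum_k G_{jk} w_k, \qquad V = \sum_j w_j S_j . \]
Then $W = T/\sqrt{\Var(T)}$ and $\E w_j = 0$, and all $|w_j|$ and $|S_j|$ are $O(N^{-1/2})$. By \eqref{eq: indep}, $w_j$ is independent of $W - S_j$, so $\E V = \E W^2 = 1$. As $V = w^\top G w$, Lemma \ref{le: variance} with $m = B/\sqrt{cN}$ gives $\Var(V) = O(1/N)$. Hence $\E|V - 1| = O(N^{-1/2})$.

Let $\psi(t) = \E e^{\ii tW}$, where $\ii = \sqrt{-1}$, so that $\psi'(t) = \ii\,\E[We^{\ii tW}]$. Use the same independence, then $|e^{-\ii x} - (1 - \ii x)| \le x^2/2$ with $x = tS_j$:
\begin{align*}
0 = \ii\sum_j \E\left[w_j e^{\ii t(W - S_j)}\right]
&= \ii\sum_j \E\left[w_j (1 - \ii tS_j) e^{\ii tW}\right] + O(t^2N^{-1/2}) \\
&= \psi'(t) + t\,\E\left[Ve^{\ii tW}\right] + O(t^2N^{-1/2}).
\end{align*}
Replacing $V$ by $1$ yields $\psi'(t) + t\psi(t) = O\big((|t| + t^2)N^{-1/2}\big)$. For each fixed $t$, it follows that
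\[ e^{t^2/2}\psi(t) - 1 = \int_0^t e^{s^2/2}\big(\psi'(s) + s\psi(s)\big)\,ds \to 0 . \]
By L\'evy's continuity theorem, $W$ tends in distribution to $\mathcal N(0,1)$. By the first claim and Slutsky's lemma, so does $T/\sqrt{\hat\sigma}$. \qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor: CLT}]
With probability tending to one, $L$ and $\hat\sigma$ are positive. In that case $\bar\theta \ge \CIid$ is equivalent to $T/\sqrt{\hat\sigma} \ge z$, whose probability tends to $\alpha$.
\end{proof}

\subsection{Proof of Lemma \ref{le: variance}} \label{app: lemma}

\begin{proof}
Expand
\[ \Var(U^\top AU) = \sum_{i,j} A_{ij} \sum_{k,l} A_{kl} \Cov(U_iU_j, U_kU_l). \]
Each covariance is at most $m^4$ in absolute value, by Cauchy--Schwarz. Fix $i$ and $j$. By \eqref{eq: indep}, the covariance vanishes unless $k$ or $l$ lies in the set $\{r : G_{ir} + G_{jr} > 0\}$, which has at most $2(D+1)$ elements. So the inner sum runs over at most $2(D+1)$ rows and $2(D+1)$ columns of the symmetric matrix $A$, and is at most $4(D+1)m^4\|A\|$ in absolute value. Finally, $\sum_{i,j}|A_{ij}| \le N\|A\|$.
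\end{proof}

\section{Proof of Theorem \ref{th: obs} and Corollary \ref{cor: obs}} \label{app: obs}

\begin{proof}[Proof of Theorem \ref{th: obs}]
The polynomial
\[ \tilde\sigma + \kappa\hat\theta^2 = \frac{\kappa}{L}\sum_i \theta_i^2 Z_i + \sum_{i,j}\theta_i\theta_j\frac{\Escr^+_{ij}}{P_{ij}}Z_iZ_j \]
has nonnegative coefficients, so on $0 \le \theta \le Y$ it is largest at $\theta = Y$. With $\delta = \hat\theta_Y - \hat\theta \ge 0$, this says that
\begin{equation}\label{eq: compare}
\tilde\sigma \le \tilde\sigma_Y + \kappa(\hat\theta_Y^2 - \hat\theta^2) \le \tilde\sigma_Y + 2\kappa\hat\theta_Y\delta .
\end{equation}
Multiply by $z^2$ and apply \eqref{eq: condition}:
\[ z^2\tilde\sigma \le z^2\tilde\sigma_Y + 2zL\delta\sqrt{\tilde\sigma_Y} \le \left(z\sqrt{\tilde\sigma_Y} + L\delta\right)^2 . \]
Taking square roots, dividing by $L$ and adding $\hat\theta$ gives $\hat\theta + z\sqrt{\tilde\sigma}/L \le \CIobs$. The last claim follows from $\hat\sigma \le \tilde\sigma$.
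\end{proof}

\begin{proof}[Proof of Corollary \ref{cor: obs}]
By \eqref{eq: indep}, $\Var(T) \le (D+1)B^2N$. So by Theorem \ref{th: CLT} and its proof, with probability tending to one we have $L \ge Np/2$ and $cN/2 \le \hat\sigma \le 2(D+1)B^2N$. Suppose that $\CIobs < \CIid$ on this event. Then $\delta < z\sqrt{\hat\sigma}/L = O(N^{-1/2})$, and so $\hat\theta_Y \le B + \delta = O(1)$. By Theorem \ref{th: obs}, condition \eqref{eq: condition} fails, which forces $\tilde\sigma_Y = O(1)$. Inequality \eqref{eq: compare} did not use \eqref{eq: condition}, and it gives $cN/2 \le \hat\sigma \le \tilde\sigma = O(\sqrt N)$. This is false for large $N$. The coverage statement now follows from Corollary \ref{cor: CLT}.
\end{proof}

\end{document}
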